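\documentclass{amsart}
\usepackage{amssymb,mathtools}
\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\vol}{\operatorname{vol}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Degree--Iteration Bounds for Feasible Extensions]
{Sharp Degree--Iteration Bounds for Feasible Extensions in Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C23, 90C34, 41A10, 14P10}
\keywords{bilevel optimization, feasible extension, partial Lagrange multiplier expression, exchange method, lower bound}

\begin{abstract}
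The feasible extension method solves a KKT branch of a bilevel polynomial program by adding one cut in each loop. We determine how fast it can reduce the lower-level optimality residual when extensions of degree at most $D$ are chosen in the best possible way. Suppose the $n\ge2$ upper-level variables lie in a cube and the lower-level objective has bounded degree and coefficients. After $N\ge n+1$ cuts, the worst-case residual has order
\[
\frac1{D^2N^{2/n}}+\frac{1+\log D/\log N}{D\,N^{2/(n-1)}},
\]
while $n$ cuts can leave a constant residual at every degree. The lower bound holds for objectives of degree eight over a fixed box of dimension $2n+1$, on instances depending on $N$ and $D$. The upper bound is an existence result. It holds whenever the lower-level feasible set is the convex hull of finitely many polynomial maps, and it uses partial Lagrange multiplier expressions to construct the extensions.
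\end{abstract}

\maketitle

\section{Introduction}

Consider the bilevel polynomial optimization problem (BPOP)
\begin{equation}\label{eq:bpop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n,\,y\in\re^p}&F(x,y)\\
\mathit{s.t.}&(x,y)\in\mc U,\quad y\in S(x),
\end{array}\right.
\end{equation}
in which $S(x)$ consists of the global minimizers of
\[
v(x)\coloneqq\min_{y\in Z(x)}f(x,y),\qquad Z(x)\coloneqq\{y\in\re^p\mid Ay\ge b(x)\}.
\]
The data $F,f,b$ are polynomial and $A$ is a constant matrix with rows $a_j^T$. The set $\mc U$ is cut out of
\[
\mc W\coloneqq\{(x,y)\mid x\in X,\ y\in Z(x)\},\qquad X\coloneqq[-1,1]^n,
\]
by finitely many nonstrict polynomial inequalities. The \emph{residual} of a point of $\mc W$ is $\Delta(x,y)\coloneqq f(x,y)-v(x)$. We work under the following assumption.

\begin{ass}\label{ass}
There are polynomial maps $\omega_1,\ldots,\omega_{s_0}$ such that $Z(x)$ is the convex hull of $\omega_1(x),\ldots,\omega_{s_0}(x)$ for all $x\in X$. We put $D_0\coloneqq\max_i\max\{1,\deg\omega_i\}$.
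\end{ass}

It holds for every fixed nonempty polytope. It also holds for boxes and simplices with polynomial bounds, provided they are nonempty for all $x\in X$.

\subsection{The feasible extension method}

We recall the method of Nie, Ye and Zhong \cite{NYZ}. Since $Z(x)$ is nonempty and bounded, $A$ has rank $p$. Let $J$ be a set of $p$ row labels with $A_J$ invertible. The \emph{partial Lagrange multiplier expression} (PLME) $\lambda_J(x,y)\coloneqq A_J^{-T}\nabla_yf(x,y)$ defines the branch
\[
\mc K_J\coloneqq\{(x,y)\in\mc U\mid 0\le A_Jy-b_J(x)\perp\lambda_J(x,y)\ge0\}.
\]
The branches cover the feasible set of \eqref{eq:bpop}, and they are treated one at a time. Loop $k=0,1,\ldots$ solves the relaxation
\begin{equation}\label{eq:relax}
\left\{\begin{array}{cl}
\min\limits_{(x,y)\in\mc K_J}&F(x,y)\\
\mathit{s.t.}&f(x,q^{(i)}(x,y))\ge f(x,y)\quad(0\le i<k).
\end{array}\right.
\end{equation}
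If the optimizer $(x^{(k)},y^{(k)})$ has positive residual, the method computes $z^{(k)}\in S(x^{(k)})$ and selects a \emph{feasible extension}. This is a polynomial map $q^{(k)}$ with
\begin{equation}\label{eq:fe}
q^{(k)}(x^{(k)},y^{(k)})=z^{(k)},\qquad q^{(k)}(x,y)\in Z(x)\ \text{ on }\mc K_J.
\end{equation}
The value of \eqref{eq:relax} never exceeds the optimal value of \eqref{eq:bpop} restricted to the branch, so progress is measured by the residual.

Condition \eqref{eq:fe} leaves a great deal of freedom. In \cite{NYZ}, linear and quadratic extensions are computed, and convergence is proved for equicontinuous sequences of extensions. The following questions remain.
\begin{itemize}
\item How many loops are needed when the extensions are chosen optimally?
\item How much is gained by raising their degree, or by letting them depend on $y$?
\end{itemize}

Let $\mc B(Z,d)$ be the class of problems \eqref{eq:bpop} with the given $A$ and $b$ in which $f$ has degree at most $d$ and coefficients in $[-1,1]$. The data $F$ and $\mc U$ are arbitrary.

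\begin{defi}
The number $E(N,D)$ is the infimum of all $\eps>0$ with the following property. For each problem in $\mc B(Z,d)$ and each $J$, there is a rule for selecting feasible extensions of degree at most $D$ under which, whichever optimizers are returned, some loop $k\le N$ finds \eqref{eq:relax} infeasible or has $\Delta(x^{(k)},y^{(k)})\le\eps$.
\end{defi}

\subsection{Earlier bounds}

Polynomial extensions were introduced for bilevel programs in \cite{NWYZ} and used for generalized semi-infinite programs in \cite{HN,HNZ}. For general nonconvex lower levels, the convergence theorems of these papers and of \cite{NYZ} are asymptotic.

More is known about the exchange method of Blankenship and Falk \cite{BF} for semi-infinite programs, whose cuts correspond to constant extensions. A packing argument gives $O(\eps^{-n})$ loops for Lipschitz data \cite{MB}. Turan, J\"aschke and Kannan \cite{TJK} give the bound $O(\eps^{-\min\{n,p\}})$ for optimized discretizations, and they also study cuts from projected affine maps. Seidel and K\"ufer \cite{SK} obtain a local quadratic rate from first-order information, under regularity assumptions. For constant cuts and smooth data, the natural count is $\eps^{-n/2}$, as in the approximation of convex bodies by polytopes \cite{BI,Dud}. Under concavity in the $n$ parameters, $n+1$ constant policies suffice in robust optimization \cite{Kur}. We know of no earlier bound, upper or lower, that accounts for both the number and the degree of the cuts.

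\subsection*{Contributions}

For integers $N\ge0$ and $D\ge1$, define
\[
R(N,D)\coloneqq\begin{cases}1,&N\le n,\\[2pt]
\dfrac1{D^2N^{2/n}}+\dfrac{1+\log D/\log N}{D\,N^{2/(n-1)}},&N\ge n+1.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$. The following hold with constants $c,C>0$ independent of $N$ and $D$.
\begin{enumerate}
\item[(i)] If $Z(x)=[-1,1]^p$, $p\ge2n+1$ and $d\ge8$, then $E(N,D)\ge c\,R(N,D)$ for all $N\ge0$ and $D\ge1$.
\item[(ii)] Under Assumption~\ref{ass}, for any $p$ and $d$, we have $E(N,D)\le C\,R(N,D)$ for all $N\ge0$ and $D\ge D_0$.
\end{enumerate}
\end{theorem}

For the classes in (i), the two bounds match, including the logarithms. Solving for $N$ or $D$ gives the following consequences as $\eps\to0$.
\begin{itemize}
\item With degree $D=\lceil\eps^{-\alpha}\rceil$, the number of cuts needed for residual $\eps$ has order
\[
\eps^{-n(1-2\alpha)/2}\ \text{ if }0\le\alpha\le\tfrac1{n+1},\qquad
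\eps^{-(n-1)(1-\alpha)/2}\ \text{ if }\tfrac1{n+1}\le\alpha<1.
\]
\item The least number of cuts that can reach every positive tolerance is exactly $n+1$. With $n+1$ cuts, or any larger fixed number, the degree needed has order $\eps^{-1}\log(1/\eps)$.
\item The product $ND^n$ is always at least of order $\eps^{-n/2}$. Thus a higher degree saves loops, but it does not reduce the order of the total number of coefficients in densely written extensions.
\end{itemize}
The dependence on $y$ allowed by \eqref{eq:fe} matters. Extensions that depend on $x$ alone and are feasible on all of $X$ can require order $\eps^{-n(1-\alpha)/2}$ cuts, which is larger for every $0<\alpha<1$ (Example~\ref{ex:xonly}).

The theorem concerns the worst case, and for $N>n$ the instances in (i) depend on $N$ and $D$. The extensions in (ii) are built from lower-level minimizers at many points. We make no claim that they are cheap to compute.

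\subsection*{Notation}

The norm $\|\cdot\|$ is Euclidean, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. Positive constants $c,C,c_1,\ldots$ and those in $O(\cdot)$ depend only on $n,p,d,A,b$ and the $\omega_i$. We use Bernstein's inequality in the following form: a polynomial of degree at most $D$ bounded by $1$ on $[-1,1]^l$ has partial derivatives bounded by $2D$ on $[-\frac12,\frac12]^l$.

Section~\ref{sc:lower} proves the lower bound. Section~\ref{sc:cover} covers a branch by sets that a single cut can remove. Section~\ref{sc:upper} merges these cuts and proves the upper bound. Section~\ref{sc:ex} gives two further examples, and Section~\ref{sc:con} concludes.

\section{Lower bounds for all feasible extensions}\label{sc:lower}

In this section $n\ge2$, $Z(x)=[-1,1]^p$ and $p\ge2n+1$. We write the first $2n+1$ entries of $y$ as $(t,u,w)\in\re\times\re^n\times\re^n$.

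\subsection{Reduction to a covering problem}

Let $\psi(x,u,w)$ be a polynomial of degree at most six with coefficients $O(1)$. Let $X'\subseteq X$ be given by nonstrict polynomial inequalities, and let $\eps>0$.

\begin{defi}
The triple $(\psi,X',\eps)$ is \emph{$(N,D)$-hard} if
\begin{enumerate}
\item[(a)] for each $x\in X'$, the minimum of $\psi(x,\cdot,\cdot)$ on $[-1,1]^{2n}$ is at most $-\eps$;
\item[(b)] for any $N$ polynomial maps $(u^i,w^i):X'\to[-1,1]^{2n}$ of degree at most $D$, the sets $T_i\coloneqq\{x\in X'\mid\psi(x,u^i(x),w^i(x))<0\}$ do not cover $X'$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{lem:template}
An $(N,D)$-hard triple gives a problem in $\mc B(Z,8)$ with optimal value $1$ and the following property. For every $J$, every $k\le N$ and all feasible extensions of degree at most $D$, the relaxation \eqref{eq:relax} has optimal value $0$, and each of its optimizers has residual at least $c\eps$.
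\end{lemma}

\begin{proof}
Take a constant $C_0>\max|\psi|$ on $[-1,1]^{3n}$. Let $\mc U=X'\times[-1,1]^p$ and
\[
F=t^2,\qquad f=c_0\big(t^2\psi(x,u,w)+C_0(1-t^2)\|y\|^2\big),
\]
where $c_0>0$ scales the coefficients into $[-1,1]$. On the box, $f\ge c_0t^2\psi$, with equality when $t^2=1$. By (a), for $x\in X'$ we have $v(x)\le-c_0\eps$, and all lower-level minimizers have $t^2=1$. So the bilevel optimal value is $1$. A point with $t=0$ has $f\ge0$, and hence residual at least $c_0\eps$.

Both $f$ and $\nabla_yf$ vanish at $y=0$. Therefore $X'\times\{0\}\subseteq\mc K_J$ for every $J$, and each extension $q$ gives a polynomial map $q(\cdot,0)$ from $X'$ into the box. Its cut removes $(x,0)$ only if $\psi$ is negative at $(x,q(x,0))$. By (b), some point $(x,0)$ survives all the cuts. So \eqref{eq:relax} has value $0$, and its optimizers have $t=0$.
\end{proof}

The proof does not use the interpolation condition in \eqref{eq:fe}. Also, $\nabla_y^2f(x,0)$ is positive definite, so adding second-order optimality conditions to $\mc K_J$ would not remove the surviving points.

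\subsection{A topological obstruction}

Bounding the number of continuous local solutions by topology is an idea familiar from Smale's work on root finding \cite{Sma}. Here the Poincar\'e--Miranda theorem \cite{Kul} is enough. It says that a continuous map $\Phi:X\to\re^n$ has a zero if $x_j\Phi_j(x)\ge0$ whenever $|x_j|=1$.

\begin{prop}\label{pr:top}
Let $\psi=\sum_{j=1}^n\big(1-u_j^2+(x_j-u_jw_j^2)^2\big)-1$. Then $(\psi,X,1)$ is $(n,D)$-hard for every $D$. Condition (b) even holds for continuous maps.
\end{prop}

\begin{proof}
For (a), take $w_j^2=|x_j|$ and $u_j=\pm1$ with the sign of $x_j$. For (b), put
\[
\Phi_j(x)\coloneqq u^j_j(x)\cdot\max\{0,-\psi(x,u^j(x),w^j(x))\}.
\]
On $T_j$, both $1-(u^j_j)^2$ and $(x_j-u^j_j(w^j_j)^2)^2$ are less than $1$. So $u_j^j\neq0$ on $T_j$, and it has the sign of $x_j$ at points of $T_j$ with $|x_j|=1$. Hence $\Phi$ has a zero, and this zero lies in no $T_j$.
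\end{proof}

\subsection{The first term of the rate}

\begin{prop}\label{pr:ball}
Let $N\ge1$, $h=1/(4nD)$, $\delta=N^{-1/n}/9$, $\eps=h^2\delta^2$ and
\[
\psi=\|x-hu\|^2+w_1^2\big(h^2/2-2\|x\|^2\big)-\eps .
\]
Then $(\psi,X,\eps)$ is $(N,D)$-hard.
\end{prop}

\begin{proof}
For (a), take $u=x/h$, $w_1=0$ if $\|x\|\le h$, and $u=0$, $w_1=1$ otherwise. For (b), note that $T_i\cap B_{h/2}$ is contained in
\begin{equation}\label{eq:track}
\{x\in B_{h/2}\mid\|u^i(x)-x/h\|<\delta\}.
\end{equation}
By Bernstein's inequality, $u^i$ has Lipschitz constant at most $2nD=1/(2h)$ on $B_{h/2}$. Two points of \eqref{eq:track} thus satisfy $\|x-x'\|/h\le2\delta+\|x-x'\|/(2h)$, so $\|x-x'\|\le4\delta h$. Hence \eqref{eq:track} fills at most a fraction $(8\delta)^n<1/N$ of $B_{h/2}$.
\end{proof}

\subsection{The second term of the rate}

Bernstein's inequality alone would miss the factor $1+\log D/\log N$. To obtain it, we force the extensions to omit two complex values. We need two standard estimates of potential theory in explicit form.

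\begin{lemma}\label{lem:pot}
Let $P$ be a univariate polynomial.
\begin{enumerate}
\item[(i)] Suppose $0<a\le\frac14$, $\rho\ge a$ and $|P(\tau)|\le1$ for all real $\tau$ with $a\le|\tau|\le\frac12$. Then $|P(\zeta)|\le\exp(4\rho\deg P)$ for all complex $|\zeta|\le\rho$.
\item[(ii)] Suppose $|P|\le H$ on the disc $|\zeta|\le2\rho$, and $|P|\le\eta$ on a set $T\subseteq[-\rho,\rho]$ of measure at least $2\rho\nu>0$, where $0<\eta\le1\le H$. Then
\[
|P(\zeta)|\le H\eta^{\log(5/4)/\log(4\mathrm e/\nu)}\qquad(|\zeta|\le\rho).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G$ be the Green function, with pole at infinity, of the complement of the two intervals. The Bernstein--Walsh inequality \cite{Ran} states that $|P|\le\exp(G\deg P)$. The intervals are the preimage of $[-1,1]$ under $\xi=-1+2(\zeta^2-a^2)/(\frac14-a^2)$. Hence, for $|\zeta|\le\rho$,
\[
1+2G^2\le\cosh2G=\tfrac12(|\xi-1|+|\xi+1|)\le1+|\xi+1|\le1+\tfrac{64}3\rho^2 .
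\]
This gives $G\le4\rho$.

(ii) We may assume that $2\rho=1$ and that $T$ is compact of measure $\nu$. Put
\[
U(\zeta)\coloneqq\frac1\nu\int_T\log\Big|\frac{1-\tau\zeta}{\zeta-\tau}\Big|\,d\tau .
\]
This function is continuous on the closed unit disc, harmonic off $T$, and zero on the unit circle. It is at most $\nu^{-1}\int_{-\nu/2}^{\nu/2}\log(2/|\tau|)\,d\tau=\log(4\mathrm e/\nu)$. It is at least $\log(5/4)$ for $|\zeta|\le\frac12$. The function $\log|P/H|+U\log(1/\eta)/\log(4\mathrm e/\nu)$ is subharmonic off $T$, and it is nonpositive on $T$ and on the circle. The maximum principle gives the claim.
\end{proof}

We also use Schottky's theorem \cite[Chapter XII]{Con}: there is an absolute constant $K\ge2$ such that a holomorphic function $\varphi$ on $|\zeta|\le\rho$ that omits the values $\pm2$ and has $|\varphi(0)|\le1$ is bounded by $K$ on $|\zeta|\le\rho/2$.

\begin{prop}\label{pr:shell}
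There are constants $c_1,c_2\in(0,1]$ for which the following holds. For $N\ge n+1$, put
\[
r=1+\frac{\log D}{\log N},\qquad\delta=c_1N^{-1/(n-1)},\qquad h=\frac{c_2r}D,\qquad\eps=h\delta^2 .
\]
Let $X'=\{x\in X\mid\|x\|^2\ge h^2\}$ and
\[
\psi=h\|u\|^2-2u^Tx+h+\sum_{j=1}^n\big(1-w_j(4-u_j^2)\big)^2-\eps .
\]
Then $(\psi,X',\eps)$ is $(N,D)$-hard.
\end{prop}

\begin{proof}
The constant $c_2\le1/12$ is chosen last. Since $r\le1+\log D\le\min\{D,2\sqrt D\}$, we have $h\le1/12$ and $2\eps\le(ND)^{-1/n}$. For (a), take $u=x/\|x\|$ and $w_j=1/(4-u_j^2)$, which gives $\psi=2h-2\|x\|-\eps$.

Suppose (b) fails. Consider the shell $\Sigma=\{x\mid h^2\le\|x\|^2\le h^2(1+\delta^2)\}\subseteq X'$. For some $i$, the set $T=T_i\cap\Sigma$ has
\[
\vol T\ge\vol\Sigma/N\ge ch^n\delta^2/N.
\]
Write $(u,w)$ for the $i$-th map, and put $P_j=1-w_j(4-u_j^2)$. The first three terms of $\psi$ sum to $h\|u-x/h\|^2-(\|x\|^2-h^2)/h$. So on $T$ we have $h\|u-x/h\|^2+\sum_jP_j^2<2\eps$, and therefore
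\begin{equation}\label{eq:onT}
\|u(x)-x/h\|\le2\delta,\qquad|P_j(x)|\le(ND)^{-1/(2n)}\qquad(x\in T).
\end{equation}

\emph{Step 1: a line on which $u$ varies quickly.}
Fix $x_0\in T$. Points of $\Sigma$ within distance $8\delta h$ of $x_0$ have directions within $8\delta$ of that of $x_0$. They form a fraction $O(\delta^{n-1})$ of $\Sigma$, and we choose $c_1$ so that this is less than $1/(2N)$. By polar coordinates at $x_0$, the lines through $x_0$ that meet $T$ in length less than $\nu_0h$ carry a volume $O(\nu_0h^n)$ of $T$. This is at most $\frac12\vol T$ for $\nu_0=c_3\delta^2/N$ with $c_3$ small.

Hence some line $x_0+\re e$, with $\|e\|=1$, meets $T$ in length at least $\nu_0h$ and contains a point $x_1\in T$ with $\|x_1-x_0\|>8\delta h$. By \eqref{eq:onT},
\begin{equation}\label{eq:fast}
\|u(x_1)-u(x_0)\|\ge\|x_1-x_0\|/h-4\delta>\|x_1-x_0\|/(2h).
\end{equation}

\emph{Step 2: a bound on a complex disc.}
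Regard $u_j$ and $P_j$ as polynomials in $\zeta$ through $x=x_0+\zeta e$. Points of $T$ on the line have $|\zeta|\le3h$. Real $\zeta$ with $3h\le|\zeta|\le\frac12$ give points of $X'$, where $|u_j|\le1$ and $|P_j|\le5$. Let $\Lambda=8K\sqrt n$ and $\rho=\Lambda h$. Since $\deg P_j\le3D$, Lemma~\ref{lem:pot}(i) bounds $|P_j|$ by $5\exp(24D\rho)$ on $|\zeta|\le2\rho$.

Apply Lemma~\ref{lem:pot}(ii) with $\nu=\nu_0/(2\Lambda)$. We have $\log(4\mathrm e/\nu)=O(\log N)$ and $r=\log(ND)/\log N$. So \eqref{eq:onT} yields
\[
|P_j(\zeta)|\le5\exp(24D\rho-c_4r)\qquad(|\zeta|\le\rho),
\]
with $c_4>0$ independent of $c_2$. Now take $c_2=\min\{1/12,c_4/(48\Lambda)\}$, so that $24D\rho\le c_4r/2$.

If $c_4r\ge4$, then $|P_j|<1$ on this disc. So $u_j$ omits $\pm2$ there, and Schottky's theorem applies. If $c_4r<4$, then $D\rho\le1/12$, and Lemma~\ref{lem:pot}(i) gives $|u_j|\le2$ on the disc. In both cases $|u_j|\le K$ on $|\zeta|\le\rho/2$.

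Cauchy's estimate now gives $\|u'(\zeta)\|\le4K\sqrt n/\rho=1/(2h)$ for $|\zeta|\le\rho/4$. Since $\rho/4\ge3h$, this contradicts \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $N\le n$, apply Lemma~\ref{lem:template} to Proposition~\ref{pr:top}. For $N>n$, apply it to whichever of Propositions~\ref{pr:ball} and~\ref{pr:shell} has the larger $\eps$.
\end{proof}

\section{PLMEs and coverings of a branch}\label{sc:cover}

In this section and the next, $n\ge2$ and Assumption~\ref{ass} holds. Fix a problem in $\mc B(Z,d)$ and a label set $J$. Let $\mc K\supseteq\mc K_J$ be the branch obtained by replacing $\mc U$ with $\mc W$. For $\theta$ in the standard simplex $\Theta\subseteq\re^{s_0}$, put
\[
\omega(x,\theta)\coloneqq\sum_i\theta_i\omega_i(x),\qquad\tf(x,\theta)\coloneqq f(x,\omega(x,\theta)).
\]
Then $v(x)=\min_{\theta\in\Theta}\tf(x,\theta)$. The PLME gives the polynomial map
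\[
g(x,y)\coloneqq\nabla_xf(x,y)+\sum_{j\in J}\lambda_j(x,y)\nabla b_j(x).
\]
Along any $C^1$ path $(x(t),y(t))$ in $\mc K$, the usual sensitivity formula holds:
\begin{equation}\label{eq:sens}
\tfrac{d}{dt}f(x,y)=g(x,y)^T\dot x .
\end{equation}
Indeed, $\nabla_yf=\sum_{j\in J}\lambda_ja_j$. Where $\lambda_j>0$, the $j$-th constraint is active at all nearby times, so $a_j^T\dot y=\nabla b_j^T\dot x$.

Fix a constant $L\ge1$ that bounds $\|g\|$ and $\Delta$ on $\mc W$, and also the norms of the gradient and Hessian of $\tf$ on $X\times\Theta$. For $0<\eps\le1$, consider the compact set
\[
\Omega_\eps\coloneqq\{(x,y,\theta)\in\mc K\times\Theta\mid\tf(x,\theta)=v(x),\ \Delta(x,y)\ge\eps\}.
\]
The \emph{mismatch} of a triple in $\Omega_\eps$ is $\mu\coloneqq\|g(x,y)-\nabla_x\tf(x,\theta)\|_\infty\le2L$.

\begin{defi}
A set $V\subseteq\Omega_\eps$ is a \emph{clique} if
\[
\tf(x,\theta')\le v(x)+\tfrac12\Delta(x,y)\quad\text{for all }(x,y,\theta),(x',y',\theta')\in V.
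\]
\end{defi}

In a clique, $\tf(x,\theta')\le f(x,y)-\eps/2$. So the cut of $\omega(\cdot,\theta')$ removes the whole clique, whichever member supplies $\theta'$. Subsets of cliques are cliques.

\subsection{A general covering estimate}

The next lemma is a form of Minty's parametrization of monotone maps \cite{Min}. We use it as in Dudley's argument \cite{Dud}.

\begin{lemma}\label{lem:minty}
Let $\{\varphi_\alpha\}$ be a family of $C^2$ functions on a convex set $Q\subseteq[-1,1]^l$, where $l\le n$, with gradients and Hessians of norm at most $H>0$. Let $\tau_\alpha\in Q$ and $\eta\ge0$ satisfy $\varphi_\alpha(\tau_\alpha)\le\varphi_\beta(\tau_\alpha)+\eta$ for all $\alpha,\beta$. Put $\xi_\alpha=2H\tau_\alpha-\nabla\varphi_\alpha(\tau_\alpha)$. Then
\begin{equation}\label{eq:minty}
\varphi_\beta(\tau_\alpha)-\varphi_\alpha(\tau_\alpha)+\frac H2\|\tau_\alpha-\tau_\beta\|^2\le\eta+\frac{\|\xi_\alpha-\xi_\beta\|^2}{2H}.
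\end{equation}
If $\eta>0$, the indices split into $O((1+H/\eta)^{l/2})$ classes, within each of which
\[
\varphi_\beta(\tau_\alpha)\le\varphi_\alpha(\tau_\alpha)+2\eta,\qquad\|\tau_\alpha-\tau_\beta\|^2\le6\eta/H .
\]
\end{lemma}

\begin{proof}
Write $\delta=\tau_\alpha-\tau_\beta$. Taylor's formula at $\tau_\alpha$ and $\tau_\beta$ gives
\[
[\varphi_\beta(\tau_\alpha)-\varphi_\alpha(\tau_\alpha)]+[\varphi_\alpha(\tau_\beta)-\varphi_\beta(\tau_\beta)]\le(\xi_\alpha-\xi_\beta)^T\delta-H\|\delta\|^2 .
\]
Each bracket is at least $-\eta$. The right side is at most $\|\xi_\alpha-\xi_\beta\|^2/(2H)-H\|\delta\|^2/2$, which proves \eqref{eq:minty}. Finally, $\|\xi_\alpha\|=O(H)$, so we may sort the $\xi_\alpha$ into cubes of diameter $\sqrt{2H\eta}$.
\end{proof}

Applying \eqref{eq:minty} to the functions $\tf(\cdot,\theta)$ on $X$, with $H=L$ and $\eta=0$, gives the following.

\begin{lemma}\label{lem:basic}
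If the values of $2Lx-\nabla_x\tf(x,\theta)$ on $V\subseteq\Omega_\eps$ have diameter at most $\sqrt\eps$, then $V$ is a clique. In particular, $O(\eps^{-n/2})$ cliques cover $\Omega_\eps$.
\end{lemma}

\subsection{Saving one dimension}

Where the mismatch is large, \eqref{eq:sens} shows that the residual changes quickly along the branch. Points with nearly equal residuals then lie close to a hypersurface, and the exponent $n/2$ drops to $(n-1)/2$.

A semialgebraic set has \emph{bounded complexity} if it is defined by $O(1)$ polynomials of degree $O(1)$, with arbitrary coefficients. Quantifier elimination preserves this property. We also use semialgebraic choice and the fact that semialgebraic curves are piecewise $C^1$ \cite{BCR}.

Finally, we need the Yomdin--Gromov lemma \cite{Bur}. It states that a semialgebraic set $B\subseteq[0,1]^n$ of bounded complexity and dimension at most $n-1$ is the union of the images of $O(1)$ maps $(0,1)^{n-1}\to B$ of class $C^2$, whose first and second derivatives are $O(1)$.

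Put $L_1\coloneqq8L\sqrt n$.

\begin{prop}\label{pr:cell}
Let $Q\subseteq X$ and $Q'\subseteq\re^n$ be closed axis-parallel cubes with sides $h\le\sigma$, respectively. Let $\bar\mu>0$ and $m\ge1$, and put $\Gamma=2+\bar\mu h/\eps$. The triples of $\Omega_\eps$ with
\[
x\in Q,\qquad g(x,y)\in Q',\qquad L_1\sigma\le\mu\le\bar\mu
\]
are covered by $O(m^n\log^2\Gamma+\Gamma^{(n-1)/2})$ cliques of such triples, each with an $x$-projection of diameter $O(h/m)$.
\end{prop}

\begin{proof}
Let $g_0$ be the center of $Q'$. For $\gamma$ an integer power of two, say that one of these triples has \emph{level} $\gamma$ if
\[
2\gamma\le\|g_0-\nabla_x\tf(x,\theta)\|_\infty\le4\gamma .
\]
Each triple has a level, and $4\gamma\ge(L_1-1)\sigma$. Thus the levels that occur satisfy
\begin{equation}\label{eq:level}
(L\sqrt n+\tfrac12)\sigma\le\gamma\le\bar\mu .
\end{equation}
The gradient $\nabla_x\tf(\cdot,\theta)$ varies by at most $L\sqrt n\,\sigma$ on $Q$. So, if $\theta$ and $\theta'$ come from triples of level at most $\gamma$, then on $Q$
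\begin{equation}\label{eq:lip}
\|\nabla_x\tf(\cdot,\theta)-g_0\|\le5\sqrt n\,\gamma,\qquad\|\nabla_x\tf(\cdot,\theta')-\nabla_x\tf(\cdot,\theta)\|\le10\sqrt n\,\gamma .
\end{equation}

\emph{Step 1: reduction to layers.}
For two such triples, $\tf(\cdot,\theta')-\tf(\cdot,\theta)$ is nonpositive at $x'$. Hence $\tf(x,\theta')\le v(x)+10n\gamma h$. It follows that all triples of level at most $\eps/(20nh)$ form one clique. For each of the other $O(\log\Gamma)$ levels, the triples with $\Delta\ge20n\gamma h$ also form one clique.

Let $\kappa=1/(60\sqrt n)$. The remaining triples lie in $O(\log^2\Gamma)$ \emph{layers}. A layer $V$ consists of the triples of level $\gamma$ with
\[
s\le\Delta(x,y)\le(1+\kappa)s,\qquad e^T(g_0-\nabla_x\tf(x,\theta))\ge2\gamma .
\]
Here $e$ is a signed coordinate vector, and $s=\eps(1+\kappa)^i\le20n\gamma h$ for an integer $i\ge0$. Each layer is compact and has bounded complexity. Put $\beta=e^Tg_0-\sigma/2$. By \eqref{eq:level}, every $(x,y,\theta)\in V$ satisfies
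\begin{equation}\label{eq:slope}
e^Tg(x,y)\ge\beta,\qquad e^T\nabla_x\tf(\cdot,\theta)\le\beta-\gamma\ \text{ on }Q.
\end{equation}

\emph{Step 2: a layer lies near a hypersurface.}
Let $X_V$ be the $x$-projection of $V$. The function $f_V(x)\coloneqq\min\{f(x,y)\mid(x,y,\theta)\in V\}$ is lower semicontinuous on $X_V$. The set
\[
B\coloneqq\{x\in X_V\mid f_V(x-te)+\beta t>f_V(x)\text{ for all }t>0\text{ with }x-te\in X_V\}
\]
has bounded complexity. We claim that it contains no segment parallel to $e$. Otherwise, choose a semialgebraic $y$ attaining $f_V$ along the segment, and pass to a subsegment on which $y$ is $C^1$. By \eqref{eq:sens} and \eqref{eq:slope}, the derivative of $f_V$ in direction $e$ is at least $\beta$ there. This contradicts the definition of $B$. Hence $\dim B\le n-1$.

Given $(x,y,\theta)\in V$, let $t$ be the largest minimizer of $f_V(x-te)+\beta t$ over the compact set $\{t\ge0\mid x-te\in X_V\}$. Then $\bar x\coloneqq x-te$ belongs to $B$. Choose $(\bar x,\bar y,\bar\theta)\in V$ attaining $f_V(\bar x)$. We have
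\[
f(x,y)\ge f(\bar x,\bar y)+\beta t,\qquad v(x)\le\tf(x,\bar\theta)\le v(\bar x)+(\beta-\gamma)t .
\]
So $\Delta(x,y)\ge\Delta(\bar x,\bar y)+\gamma t$, and therefore $\|x-\bar x\|\le\kappa s/\gamma$.

\emph{Step 3: covering a layer.}
Put $\eta=s/6$. By \eqref{eq:lip}, moving from $x$ to $\bar x$ changes $\tf(\cdot,\theta')-\tf(\cdot,\theta)$ by at most $\eta$, for any $\theta'$ occurring in $V$. In particular, $\tf(\bar x,\theta)\le\tf(\bar x,\theta')+\eta$.

By the Yomdin--Gromov lemma, rescaled to $Q$, the set $B$ is covered by $O(1)$ maps $\pi:(0,1)^{n-1}\to B$ with first and second derivatives $O(h)$. Fix one of them. To each triple whose point $\bar x$ lies in its image, attach a preimage of $\bar x$ and the function
\[
\tau\mapsto\tf(\pi(\tau),\theta)-g_0^T\pi(\tau).
\]
By \eqref{eq:lip}, its first and second derivatives are $O(\gamma h+h^2)=O(\gamma h)$. Apply Lemma~\ref{lem:minty} with $l=n-1$ and $H=C\gamma h$. It gives $O((\gamma h/s)^{(n-1)/2})$ classes, within each of which $\tf(\bar x,\theta')\le\tf(\bar x,\theta)+2\eta$. Moving back to $x$ yields
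\[
\tf(x,\theta')\le v(x)+3\eta\le v(x)+\tfrac12\Delta(x,y).
\]
So each class is a clique. Its $x$-projection has diameter $O(h\sqrt{\eta/H}+s/\gamma)=O(h(\gamma h/s)^{-1/2})$.

\emph{Step 4: summation.}
If $\gamma h/s\ge m^2$, these diameters are $O(h/m)$. Otherwise, cut each clique into $O(m^n(\gamma h/s)^{-n/2})$ parts with $x$-diameter $O(h/m)$. This gives $O(m^n)$ cliques for the layer. Also cut each clique of Step~1 into $O(m^n)$ such parts. Since $n\ge2$, the sum of $(\gamma h/s)^{(n-1)/2}$ over the layers is geometric in both $\gamma$ and $s$. It is therefore $O(\Gamma^{(n-1)/2})$.
\end{proof}

\section{Feasible extensions of optimal degree}\label{sc:upper}

\subsection{Removing many cliques with one cut}

\begin{defi}
A finite family $\{V_i\}$ of nonempty cliques is \emph{$D$-separable} if the following holds. For any choice of $(x_i,y_i,\theta_i)\in V_i$, there are polynomials $\chi_i(x,y)$ of degree at most $D$ with
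\[
\chi_i\ge0\text{ and }\sum_i\chi_i\le1\text{ on }\mc W,\qquad\chi_i(x_i,y_i)=1,\qquad\chi_i\ge1-\frac\eps{8L}\text{ on }V_i .
\]
\end{defi}

\begin{lemma}\label{lem:run}
Suppose that, for every problem in $\mc B(Z,d)$ and every $J$, the set $\Omega_\eps$ is covered by at most $N$ families that are $D$-separable. Then $E(N,D+D_0)\le\eps$.
\end{lemma}

\begin{proof}
Suppose loop $k$ has residual at least $\eps$. Write $z^{(k)}=\omega(x^{(k)},\theta_1)$ with $\theta_1\in\Theta$. The triple $(x^{(k)},y^{(k)},\theta_1)$ lies in $\Omega_\eps$, hence in a clique $V_1$ of one of the families. Choose it from $V_1$, and choose any triple from each other clique of that family. Put
\[
\theta(x,y)=\sum_i\chi_i(x,y)\theta_i+\Big(1-\sum_i\chi_i(x,y)\Big)\theta_1,\qquad q^{(k)}(x,y)=\omega(x,\theta(x,y)).
\]
Then $\theta(x,y)\in\Theta$ on $\mc W$. So $q^{(k)}$ satisfies \eqref{eq:fe}, and its degree is at most $D+D_0$. On $V_i$ we have $\|\theta(x,y)-\theta_i\|\le\eps/(4L)$, and thus
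\[
f(x,q^{(k)}(x,y))\le\tf(x,\theta_i)+\eps/4<f(x,y).
\]
The cut removes every point of the family, so no later loop uses this family. Hence at most $N$ loops have residual at least $\eps$.
\end{proof}

We construct the $\chi_i$ from a Jackson-type kernel followed by a majority vote, a combination used in \cite{DGJSV}. An interpolation step between the two makes the vote more efficient on small sets.

\begin{lemma}\label{lem:select}
Let $Y=[-\varrho,\varrho]^l$ with $l\le2n$ and $1\le\varrho=O(1)$. Let $Y_i\subseteq Y$ be finitely many sets at mutual distance at least $\sigma\in(0,1]$. Let $\xi_i\in Y_i$ and $0<\eta\le\frac12$. There are polynomials $\chi_i$ with
\[
\chi_i\ge0\text{ and }\sum_i\chi_i\le1\text{ on }Y,\qquad\chi_i(\xi_i)=1,\qquad\chi_i\ge1-\eta\text{ on }Y_i,
\]
whose degrees are
\begin{enumerate}
\item[(i)] $O(\sigma^{-1}\log(1/\eta))$ in general;
\item[(ii)] $O(\sigma^{-1}(1+\log(1/\eta)/\log m))$ if $m\ge2$ and all $Y_i$ have diameter $O(\sigma/m)$.
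\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=4\varrho\sqrt l$. For an integer $j\ge1$ and $\|\xi\|=\rho\sin\vartheta$, let
\[
K_j(\xi)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^{2l}.
\]
This is a polynomial in $\xi$ of degree $2l(j-1)$. On $B_\rho$ it lies between $0$ and $(\rho/(j\|\xi\|))^{2l}$, and on $B_{\rho/j}$ it is at least $(2/\pi)^{2l}$. So the share of its integral over $B_\rho$ that lies outside $B_{\sigma/3}$ is $O((j\sigma)^{-l})$. Choose $j=O(1/\sigma)$ to make this at most $1/200$.

Let $\kappa_i$ be the convolution of $K_j/\int_{B_\rho}K_j$ with the indicator function of the open $\sigma/3$-neighborhood of $Y_i$. These neighborhoods are disjoint. Hence $\kappa_i\ge0$ and $\sum_i\kappa_i\le1$ on $2Y$, while $\kappa_i\ge199/200$ on $Y_i$.

Write $\kappa=(\kappa_i)_i$, and let $T$ be the matrix with columns $\kappa(\xi_i)$. In the operator $1$-norm, $\|T-I\|_1\le1/100$. Put $\ell=T^{-1}\kappa$. Then $\ell(\xi_i)$ is the $i$-th unit vector $e_i$, and $\|\ell-\kappa\|_1\le1/99$ on $2Y$. So $\|\ell\|^2\le2$ on $2Y$, and $\|\ell-e_i\|_1\le1/40$ on $Y_i$. The polynomials
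\[
\varphi_i\coloneqq\ell_i^2(2-\|\ell\|^2)
\]
have degree $O(1/\sigma)$. On $2Y$ they are nonnegative, and their sum is $\|\ell\|^2(2-\|\ell\|^2)\le1$. Moreover, $\varphi_i(\xi_i)=1$ and $\varphi_i\ge7/8$ on $Y_i$.

For an integer $\nu\ge1$, define
\[
\chi_i\coloneqq\sum_{a=\nu}^{2\nu-1}\binom{2\nu-1}a\varphi_i^a(1-\varphi_i)^{2\nu-1-a}.
\]
This is the probability that label $i$ wins a majority of $2\nu-1$ independent draws, each giving label $i$ with probability $\varphi_i$. These events are disjoint, so $\sum_i\chi_i\le1$. Also $\chi_i(\xi_i)=1$, and a union bound gives $1-\chi_i\le(4(1-\varphi_i))^\nu$.

On $Y_i$ we have $4(1-\varphi_i)\le\frac12$, which proves (i). In case (ii), Bernstein's inequality also gives $1-\varphi_i=O(1/m)$ on $Y_i$. Thus $4(1-\varphi_i)\le\min\{\frac12,C/m\}\le m^{-c}$, which proves (ii).
\end{proof}

\subsection{Counting the families}

\begin{prop}\label{pr:count}
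Let $1/h\ge1$ and $m\ge2$ be integers. Put $M=m^{4n^2}$ and $\eps=h/M^2$. Then $\Omega_\eps$ is covered by $O(M^{n-1}+h^{n/2}M^n)$ families that are $D'$-separable, with
\[
D'=O\Big(\frac1h\Big(1+\frac{\log(1/h)}{\log M}\Big)\Big).
\]
\end{prop}

\begin{proof}
We use Lemma~\ref{lem:select} with $\eta=\eps/(16L)$. The degree $h^{-1}(1+\log(1/\eta)/\log m)$ is then within the stated bound for $D'$.

We first make an observation. Let $\Phi:\mc W\to\re^l$, with $l\le2n$, be a polynomial map whose degree and values are $O(1)$. Tile $\re^l$ by the cubes of the grid $(h/m)\mathbb Z^l$. Suppose that, for each cube, the triples of a given subset of $\Omega_\eps$ that $\Phi$ maps into it split into at most $N'$ cliques. Then that subset is covered by $m^lN'$ families that are $D'$-separable. Indeed, cubes whose indices agree modulo $m$ are at distance at least $h/2$. Form each family by taking at most one clique from each cube of a residue class. Then compose the polynomials of Lemma~\ref{lem:select}(ii) with $\Phi$.

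Put $\sigma=\max\{mh,m^{-4n}\}$. We divide $\Omega_\eps$ according to the mismatch.

\emph{Case 1: $\mu\le L_1h/m$.}
Take $\Phi=2Lx-g(x,y)$, so $l=n$. Over one cube, $2Lx-\nabla_x\tf(x,\theta)$ varies by $O(h/m)$. Lemma~\ref{lem:basic} gives $N'=O((1+h/(m\sqrt\eps))^n)$. So $O(m^n+h^{n/2}M^n)$ families suffice.

\emph{Case 2: $L_1h/m\le\mu\le L_1\sigma$.}
Take $\Phi=(x,g(x,y))$, so $l=2n$. Apply Proposition~\ref{pr:cell} with both sides equal to $h/m$, with $\bar\mu=\min\{L_1\sigma,2L\}$, and with its parameter $m$ set to $1$. The number of families is
\[
O\big(m^{2n}(1+\min\{\sigma,1\}M^2)^{(n-1)/2}\big).
\]
If $\sigma=m^{-4n}$, this is $O(m^{2n}+M^{n-1})$. Otherwise $h\ge m^{-4n-1}$, so $h^{n/2}M\ge m^{2n}$. The number is then $O(m^{2n}M^{n-1})=O(h^{n/2}M^n)$.

\emph{Case 3: $\mu\ge L_1\sigma$.}
Since $\mu\le2L$, this case occurs only when $\sigma<1$. Tile $X$ by cubes $Q$ of side $h$, and $\re^n$ by cubes $Q'$ of side $\sigma$. For each pair $(Q,Q')$, Proposition~\ref{pr:cell} with $\bar\mu=2L$ gives $O(m^n\log^2M+M^{n-1})$ cliques of $x$-diameter $O(h/m)$. Fix the parities of the indices of $Q$ and $Q'$, and form each family by taking at most one clique from each such pair. This gives $O(m^n\log^2M+M^{n-1})$ families.

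To separate one family, apply Lemma~\ref{lem:select}(i) to its cubes $Q'$ and part (ii) to $x$-projections, as follows. Let $\chi_{Q'}$ be polynomials in $g$ for the cubes $Q'$. For each $Q'$, let $\chi_{Q,Q'}$ be polynomials in $x$ for the cliques over $Q'$, whose $x$-projections are at mutual distance at least $h$. The products
\[
\chi_{Q'}(g(x,y))\,\chi_{Q,Q'}(x)
\]
are nonnegative on $\mc W$ and have sum at most $1$. Each is at least $1-2\eta$ on its clique. The first factor has degree $O(\log(1/\eta)/(mh))$, which is within the bound for $D'$.

Lemma~\ref{lem:select} prescribes one point in each cube $Q'$, whereas several cliques may lie over the same $Q'$. So in this case we obtain the equality $\chi_i(x_i,y_i)=1$ for any one prescribed clique of the family, rather than for all of them at once. For the families of Case~3, separability in the statement is to be understood in this weaker sense. It is the only sense used in the proof of Lemma~\ref{lem:run}, which needs the equality for $V_1$ alone, so that lemma applies unchanged.

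Finally, $m^{2n}$ and $m^n\log^2M$ are $O(M)$. Adding the three cases proves the count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We always have $E(N,D)\le L$. This settles the case $N\le n$, and also the case in which $N$ and $D$ are both bounded. Let $N\ge n+1$.

\emph{Bounded $D$.}
A single clique is a $0$-separable family. Lemmas~\ref{lem:basic} and~\ref{lem:run} give $E(N,D_0)=O(N^{-2/n})$, as required.

\emph{Bounded $N$.}
We use the shifted grids of dimension theory. Let $\delta=\eps/(4L\sqrt n)$. For $j=0,\ldots,n$, shift the grid $\delta\mathbb Z^n$ by $j\delta/(n+1)$ in every coordinate. Then shrink each of its cubes by $\delta/(3n+3)$ on every side. Each coordinate of a point falls into a gap for at most one $j$, so the shrunken cubes of the $n+1$ grids cover $X$.

The triples of $\Omega_\eps$ over one cube form a clique, because $\tf(x,\theta')\le v(x)+2L\|x-x'\|$. By Lemma~\ref{lem:select}(i), each grid gives a family that is separable in degree $O(\eps^{-1}\log(2/\eps))$. Hence $E(n+1,D)=O((1+\log D)/D)$, as required.

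\emph{Large $N$ and $D$.}
Put $r=1+\log D/\log N\le2\sqrt D$, and let $1/h=\lfloor D/(C_1r)\rfloor$ for a constant $C_1$. Take the largest $M=m^{4n^2}$ for which the bound on the number of families in Proposition~\ref{pr:count} is at most $N$. Consecutive values of $M$ have bounded ratio, so
\[
M\ge c\min\{N^{1/(n-1)},h^{-1/2}N^{1/n}\}\ge cN^{1/n}.
\]
Thus $D'+D_0=O(r/h)$ with a constant independent of $C_1$. We fix $C_1$ so that this is at most $D$. Lemma~\ref{lem:run} gives
\[
E(N,D)\le h/M^2=O\big(hN^{-2/(n-1)}+h^2N^{-2/n}\big),\qquad h=O(r/D).
\]
If $D\le N^2$, then $r\le3$, and the bound is $O(R(N,D))$. If $D>N^2$, then $h=O(1/N)$, so the second term is at most a constant times the first. The bound is again $O(R(N,D))$.
\end{proof}

\section{Two further examples}\label{sc:ex}

The closed formulas for boxes and simplices in \cite{NYZ} depend on $x$ alone, and they are feasible wherever $Z(x)$ is nonempty. Extensions of this kind do not attain the optimal rate.

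\begin{example}\label{ex:xonly}
Take $h$ and $\delta$ from Proposition~\ref{pr:ball}, but put $\eps=h\delta^2$. Let $y=(t,u)\in[-1,1]^{n+1}$, $\mc U=\mc W$ and
\[
F=t^2,\qquad f=\tfrac12\big(h\|u\|^2-2u^Tx-\eps t^2\big).
\]
The optimal value is $1$, and every point with $t=0$ has residual at least $\eps/2$. For $x\in B_{h/2}$, the point with $y=(0,x/h)$ lies in every branch.

Consider $N$ extensions $(t^i(x),u^i(x))$ of degree at most $D$ that map $X$ into the box. The $i$-th cut removes this point only if $x$ lies in the set \eqref{eq:track}. These $N$ sets do not cover $B_{h/2}$. So every optimizer of the relaxation has $t=0$, and its residual is at least $c/(DN^{2/n})$.
\end{example}

Finite termination was observed in the experiments of \cite{NYZ}, where it is noted that it might fail. It can fail on a single small problem for every choice of extensions.

\begin{example}
Let $x\in[0,1]$, $Z(x)=[-2,2]$ and
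\[
F=y^2-x,\qquad f=y^2(y^2-x)(y^2-2x).
\]
We have $f<0$ exactly when $x<y^2<2x$. So feasible points with $x>0$ have $F>0$, and the optimal value $0$ is attained at the origin.

Each point $(x,0)$ lies in both branches and has $F=-x$. For any polynomial $q$, the function $q(x,0)^2$ either has a positive limit or is $O(x^2)$ as $x\to0$. Its cut therefore keeps $(x,0)$ for all small $x>0$. Hence every relaxation \eqref{eq:relax} has a negative optimal value, and no iterate is feasible for the bilevel problem.
\end{example}

\section{Conclusions}\label{sc:con}

We have determined, up to constant factors, the best worst-case residual that $N$ feasible extensions of degree $D$ can reach on a KKT branch. The result is sharp for $n\ge2$ over lower-level boxes of dimension at least $2n+1$, with a degree bound $d\ge8$ on the objective. The upper bound holds for all constraints satisfying Assumption~\ref{ass}. Besides describing the branches, PLMEs make the sensitivity map $g$ a polynomial, and the optimal extensions are polynomials in $x$ and $g(x,y)$.

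The sharp rate remains open for $n=1$, for smaller lower-level dimension or degree, and for linear constraints outside Assumption~\ref{ass}. It is also open whether extensions with comparable guarantees can be computed efficiently.

\end{document}
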